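\documentclass[letterpaper]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ap}{\mathit{ap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Near-Linear Sparsifiers for Time-Critical Influence\\ in Networks with Time-Delayed Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When influence has to arrive before a deadline, the timing of a diffusion matters as much as its extent. We ask how many edges of a network are needed to reproduce that timing. We consider undirected networks on $n$ nodes in which influence waits on each edge for the next event of a stationary meeting process, and may then fail to pass. Every such network has a reweighted subnetwork with $\tO(n/\eps^2)$ edges that reproduces the diffusion from every single seed at every deadline. The influence spread is preserved within a factor $1\pm\eps$, and the arrival-time distribution of each node is preserved within $\eps$. With $\tO(nk/\eps^2)$ edges the same holds for all sets of at most $k$ seeds, so one sparse network serves for time-critical influence maximization at all deadlines. The subnetwork is found in polynomial time, and in nearly linear time if only arrival times are required. We show that the factor $k$ is optimal for arrival times, that no near-linear subnetwork preserves the spread of all seed sets at once, and that spectral sparsification can distort arrival times by a polynomial factor.
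\end{abstract}

\section{Introduction}\label{sec:intro}

A sales campaign that ends on Friday, or an outbreak that must be contained within a week, depends on how fast influence travels. Chen, Lu and Zhang~\cite{CLZ} brought this concern into the influence maximization problem of Kempe, Kleinberg and Tardos~\cite{KKT}. In their Independent Cascade model with Meeting events (IC-M), a user can influence a friend only after the two meet, and the objective counts the users who are active by a deadline. Measurements of human contacts show that such waiting times are highly heterogeneous~\cite{IM,Karsai}.

Computing with these models is expensive, and the usual remedy is to discard edges. The heuristics of~\cite{CLZ} keep a small tree or acyclic subgraph around each node. Epidemic simulations are run on sampled and reweighted contact networks~\cite{MSM}. These methods are supported by experiments, but they come with no guarantee on the timing of the diffusion. For cuts and for Laplacians there is such a guarantee: every undirected graph has a reweighted subgraph with $\tO(n)$ edges that approximates it~\cite{BK,SS}. Here $\tO$ hides factors polylogarithmic in $n$. Is there a theorem of this kind for time-delayed diffusion?

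The existing sparsifiers do not provide one. Join two users by a direct edge and by many long disjoint chains. Together the chains carry nearly all the flow and nearly all the current, so the direct edge is negligible for cuts and for the Laplacian. Yet it is the only way to meet a short deadline (Section~\ref{sec:spectral}).

We prove that time-delayed diffusion has near-linear sparsifiers of its own (Theorem~\ref{thm:main}). The sparsifier is again a network with independent delays, and it is built without knowing the seeds or the deadline. It preserves influence spread with \emph{relative} error and at the \emph{same} deadline. The result covers the continuous-time form of IC-M, the SI epidemic with arbitrary rates, the SIR epidemic with a fixed infectious period, and bursty meeting processes. For symmetric discrete-time IC-M, and for directed networks, the size has one additional explicit term. We also prove lower bounds that delimit the result (Theorems~\ref{thm:nk} and~\ref{thm:all}).

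The proof rests on two ways in which an edge can matter. It can be faster than the detours between its endpoints, or it can occasionally lead to a far more influential node. We show that each kind of importance sums to $\tO(n)$, and we sample edges in proportion to the two. The remaining difficulty is that spread is a nonlinear function of the sample. It may be governed by rare events, and deleting one edge changes the importance of the others. We handle this with a hypercontractive supermartingale whose own bounds keep the importances valid while the sample is revealed.

\subsection{Related Work}

Influence maximization with a deadline was studied in discrete time in~\cite{CLZ} and in continuous time in~\cite{GS}. Mathioudakis et al.~\cite{Math} sparsify influence networks so as to keep the likelihood of observed cascades high. Mercier, Scarpino and Moore~\cite{MSM} found experimentally that sampling by effective resistance preserves infection probabilities and arrival times on a mobility network. Pereira, Costa and Rocha~\cite{PCR} test distance backbones on SI dynamics. Recent analyses treat the adjacency spectral radius~\cite{Steier} and linear diffusion~\cite{FG}. We know of no earlier worst-case guarantee of near-linear size for the timing of the stochastic process itself.

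The closest rigorous results do not involve time. Chechik et al.~\cite{CEPP} construct sparse subgraphs that approximately preserve reliability. Feng, Fu and Guo~\cite{FFG} contract an undirected network so that its total edge probability becomes $\tO(n)$ while two-terminal reliability is approximately preserved. Contraction is unavailable to us, because a well-connected region still takes time to cross. One could instead store simulations of the network, but Sadeh, Cohen and Kaplan~\cite{SCK} show that a relative estimate of one node's spread can require $\Omega(n)$ of them.

Several of our tools are borrowed. The girth argument in Lemma~\ref{lem:cut} comes from the theory of spanners~\cite{ADDJS}. Judging an edge by the detours in a randomly thinned graph is an idea of Kapralov and Panigrahy~\cite{KP}, and Goemans and Vondr\'ak~\cite{GV} use a related boosting argument for spanning trees. Passing from one coordinate to many by Minkowski's inequality is the classical method of hypercontractivity~\cite{Bonami,Borell}. The construction for Theorem~\ref{thm:all} is in the spirit of the Ruzsa--Szemer\'edi graphs of~\cite{FLNRRS}.

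\section{Sparsification of Time-Delayed Diffusion Networks}

\subsection{Model and Problem Definition}

A \emph{network} $G$ is a simple directed or undirected graph $(V,E)$ with $n$ nodes and independent \emph{delays} $X_e\in(0,\infty]$ on its edges. An infinite delay means that influence never passes. We write $F_e(t)=\Pr[X_e\le t]$ for finite $t$, and $F_e(\infty)=\Pr[X_e<\infty]$. A directed edge has one \emph{orientation} $(x,y)$ and an undirected edge has two.

Let $\dist$ be the shortest-path distance with the delays as lengths. A nonempty seed set $S$ is active at time $0$ and activates $v$ at time $\dist(S,v)$. For a deadline $\tau\ge0$, the \emph{activation probability} and the \emph{influence spread} are
\[
\ap^G_\tau(S,v)=\Pr[\dist(S,v)\le\tau],\qquad \sigma^G_\tau(S)=\sum_{v\in V}\ap^G_\tau(S,v)\ \in[1,n].
\]
We write $\sigma_\tau(v)$ for $\sigma_\tau(\{v\})$. Letting $\tau\to\infty$ gives the spread without a deadline. A \emph{statistic} is any measurable function of the matrix of distances with values in $[0,1]$. An example is the indicator that the diffusion from a given set reaches half of the nodes between two given times.

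\begin{definition}
The \emph{defect} of an edge is $\lambda_e=\sup_{s,t\ge0}\,[F_e(s+t)-F_e(s)-F_e(t)]$. The defect of the network is $\lambda(G)=\sum_e\lambda_e$.
\end{definition}

Suppose that the endpoints of each edge $e$ meet at the events of a stationary point process, independently across edges. Suppose also that influence passes with probability $p_e$ at the first meeting after one endpoint becomes active. Each edge is examined only once, so the activation times from a seed set are distributed as $\dist(S,\cdot)$, where $F_e(t)$ is $p_e$ times the probability of a meeting in $(0,t]$. A meeting in $(0,s+t]$ falls in $(0,s]$ or in $(s,s+t]$. Hence \emph{every network of stationary meeting processes has defect zero}.

Poisson meetings give \emph{continuous-time IC-M}, with $F_e(t)=p_e(1-e^{-w_et})$. The case $p_e=1$ is the SI epidemic with rates $w_e$. The SIR epidemic with infectious period $T$ has $F_e(t)=1-e^{-w_e\min(t,T)}$, which is concave and also has defect zero. In the discrete-time IC-M model of~\cite{CLZ}, $F_e(t)=p_e(1-(1-m_e)^{\lfloor t\rfloor})$, where $m_e$ is the meeting probability, and $\lambda_e\le p_em_e$. Two opposite arcs with equal parameters can be treated as one undirected edge, again because the pair is examined only once.

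\begin{definition}
A \emph{reweighted subnetwork} of $G$ keeps a subset of the edges and gives each kept edge a delay with distribution function $\min\{1,F_e/\pi_e\}$, for some $\pi_e\in(0,1]$.
\end{definition}

Our algorithms sample delays, evaluate $\Pr[X_e\le t]$ and $\Pr[X_e<t]$, and do arithmetic, all at unit cost.

\subsection{The Sparsification Theorem}

Put $W=n+\lambda(G)$ if $G$ is undirected, and $W=n+\sum_eF_e(\infty)$ if $G$ is directed.

\begin{theorem}\label{thm:main}
A randomized polynomial-time algorithm takes a network $G$, a number $\eps\in(0,1/2]$ and an integer $N\ge n$, and outputs a reweighted subnetwork $H$ with the following property. Fix any collection of at most $N$ seed sets and $N$ statistics. With probability $1-O(1/n)$, the network $H$ has
\[
O\bigl(W\eps^{-2}\log^4n\,\log N\bigr)
\]
edges, and for every seed set $S$ and statistic $\phi$ in the collection:
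\begin{enumerate}
\item[(a)] $(1-\eps)\,\sigma^G_\tau(S)\le\sigma^H_\tau(S)\le(1+\eps)\,\sigma^G_\tau(S)$ for all $\tau\ge0$;
\item[(b)] $|\ap^H_\tau(S,v)-\ap^G_\tau(S,v)|\le\eps$ for all $v\in V$ and all $\tau\ge0$;
\item[(c)] $|\E^H\phi-\E^G\phi|\le\eps$.
\end{enumerate}
If only (b) and (c) are required, the expected running time is $\tO(n+|E|)$.
\end{theorem}

The algorithm does not see the collection. We have $W=n$ for all undirected networks of stationary meetings. We also have $W\le2n$ for directed networks with the weighted cascade probabilities used in~\cite{CLZ}, whatever the meeting probabilities are. There are at most $n^k$ nonempty sets of at most $k$ nodes, which gives the following consequence.

\begin{corollary}
Every network has a reweighted subnetwork with $\tO(Wk/\eps^2)$ edges that satisfies (a) and (b) for all sets of at most $k$ seeds. For every budget up to $k$ and every deadline, a $\beta$-approximate solution of time-critical influence maximization in this subnetwork is a $(1-2\eps)\beta$-approximate solution in $G$.
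\end{corollary}

The second term of $W$ cannot simply be dropped. A complete graph with unit delays needs all its edges for (b) at $\tau=1$. So does a complete bipartite graph directed from one side to the other, even with exponential delays of rate $1$.

Sections~\ref{sec:importance} and~\ref{sec:alg} prove Theorem~\ref{thm:main}. We assume that $n$ exceeds a large constant and that $\eps\ge1/n$, since otherwise we may output $G$. We use Harris's inequality~\cite{Harris}: two events that are both decreasing in a family of independent real random variables are nonnegatively correlated.

\section{Measuring the Importance of an Edge}\label{sec:importance}

\subsection{Competing with Detours}

We first attach to each edge a time after which it is useless. \emph{Cutoffs} $c_e\in(0,\infty]$ are \emph{safe} if, with probability at least $1-n^{-5}$, we have $\dist(x,y)\le c_e$ for every orientation $(x,y)$ of every edge $e$. Put $\kappa_e=F_e(c_e)$.

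\begin{lemma}\label{lem:cut}
With probability $1-O(1/n)$, one can compute in polynomial time safe cutoffs with $\sum_e\kappa_e=O(W\log^2n)$.
\end{lemma}

\begin{proof}
For directed $G$, take $c_e=\infty$. Let $G$ be undirected, and put $R=\lceil18\ln n\rceil$ and $K=2\lceil\log_2n\rceil$. Form a thinned network by keeping each edge with probability $1/R$. Denote its delays by $\tilde X_e$, with $\tilde X_e=\infty$ on deleted edges. Let $D_e$ be the distance between the endpoints of $e$ in the thinned network without $e$. Take $c_e$ to be the median of $O(\log n)$ independent samples of $D_e$. By a Chernoff bound, with probability $1-O(1/n)$,
\begin{equation}\label{eq:median}
\Pr[D_e\le c_e]\ge1/3\quad\text{and}\quad\Pr[D_e\ge c_e]\ge1/3\qquad\text{for all }e.
\end{equation}

The minimum of $R$ independent copies of $\tilde X_e$ has distribution function $1-(1-F_e/R)^R\le F_e$. So $G$ can be coupled with $R$ independent thinned networks in such a way that it is at least as fast as each of them. The endpoints of $e$ are therefore farther than $c_e$ apart in $G$ with probability at most $(2/3)^R\le n^{-7}$. A union bound shows that the cutoffs are safe.

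Now consider the random edge set $B=\{e:K\tilde X_e<D_e\}$. It contains no cycle of at most $K+1$ edges, because the slowest edge $e$ of such a cycle would have $D_e\le K\tilde X_e$. A graph with more than $2n$ edges has a subgraph of minimum degree $3$, and hence a cycle of at most $K$ edges. Thus $|B|\le2n$. Since $\tilde X_e$ and $D_e$ are independent,
\[
\Pr[e\in B]\ge\Pr[D_e\ge c_e]\,\Pr[K\tilde X_e<c_e]\ge\frac1{3R}\,F_e\Bigl(\frac{c_e}{K+1}\Bigr).
\]
This also holds for $c_e=\infty$. The definition of the defect gives $F_e(c_e)\le(K+1)F_e(c_e/(K+1))+K\lambda_e$. Summing over the edges, we get $\sum_e\kappa_e\le6(K+1)Rn+K\lambda(G)$.
\end{proof}

From now on fix such cutoffs. The \emph{truncation} $G^\circ$ of $G$ has delays $X^\circ_e=X_e$ if $X_e\le c_e$, and $X_e^\circ=\infty$ otherwise. We write $\sigma^\circ$ for its spread. On the event in the definition of safety, an edge with $X_e>c_e$ lies on no shortest path, so $G$ and $G^\circ$ have the same distances.

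\subsection{Leading to Influential Nodes}

An edge with tiny $\kappa_e$ may still supply most of the spread of one endpoint, if the other endpoint is very influential. To measure this we need rough estimates of the spread at all times. We begin by reducing all deadlines to finitely many.

An \emph{initial interval} is a set $[0,\tau]$ with $0\le\tau<\infty$, or $[0,\tau)$ with $0<\tau\le\infty$. For a seed set $S$, a node $v$ and an initial interval $I$, consider the random variables
\begin{equation}\label{eq:tests}
f_I=|\{u:\dist(S,u)\in I\}|\qquad\text{or}\qquad f_I=1+\mathbf 1[\dist(S,v)\in I].
\end{equation}

\begin{lemma}\label{lem:net}
Let $0<\alpha<1$, fix one of the families in~\eqref{eq:tests}, and take expectations in $G^\circ$. There are $O(\alpha^{-1}\log n)$ initial intervals, called \emph{checkpoints}, such that every $\tau\ge0$ has checkpoints $I\subseteq[0,\tau]\subseteq I'$ with $\E f_{I'}\le e^\alpha\,\E f_I$.
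\end{lemma}

\begin{proof}
The function $t\mapsto\E f_{[0,t]}$ is nondecreasing and right-continuous, with values in $[1,n]$. Let $\tau_j$ be the first time at which it is at least $e^{j\alpha}$, or $\infty$ if there is none. If its value at $\tau$ lies in $[e^{j\alpha},e^{(j+1)\alpha})$, take $I=[0,\tau_j]$ and $I'=[0,\tau_{j+1})$.
\end{proof}

A \emph{profile} of a node $v$ is a nondecreasing right-continuous function $s_v$ on $[0,\infty)$ whose values are powers of two and which satisfies
\[
\sigma^\circ_t(v)\le s_v(t)\le4\sigma^\circ_t(v)\qquad\text{for all }t\ge0.
\]
To compute profiles, average the number of nodes within distance $t$ of $v$ over $O(n\log n)$ samples of $G^\circ$. Multiply the average by $4/3$ and round it up to a power of two. The counts lie in $[1,n]$, so with probability $1-O(1/n)$ the averages are within a factor $1\pm1/10$ of their means at all checkpoints of all nodes, for $\alpha=1/10$. By monotonicity the resulting functions are then profiles. Fix them.

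\begin{definition}
For an orientation $(x,y)$ and a finite delay $a$, let $r_{xy}(a)=\max_{b\ge0}s_y(b)/s_x(a+b)$, and let $r_{xy}(\infty)=0$. The \emph{gain} of an edge $e$ is
\[
\rho_e=\sum_{(x,y)}\E\,r_{xy}(X_e^\circ),
\]
where the sum is over the orientations of $e$.
\end{definition}

Each $r_{xy}$ is a step function with $O(\log n)$ values, so the gains can be computed in polynomial time. The next lemma holds for arbitrary delays.

\begin{lemma}\label{lem:gain}
$\sum_e\rho_e\le16\sum_e\kappa_e+O(n\log^2n)$.
\end{lemma}

\begin{proof}
The nonzero values of $r_{xy}$ are powers of two. Those below $16$ contribute at most $16\kappa_e$ to $\rho_e$. It suffices to show that, for each node $x$, the larger values contribute $O(\log^2n)$ in total over the orientations leaving $x$.

Work in $G^\circ$. Fix powers of two $\ell\in[1,4n]$ and $r\in[16,4n]$, and let $I=\{t:s_x(t)\le\ell\}$. We may assume that $I$ is nonempty. For each out-neighbor $y$ whose profile reaches $r\ell$, let $b_y$ be the first time at which it does so. Let $A_y$ be the event that $X^\circ_{xy}+b_y\in I$. If $r_{xy}(X_{xy}^\circ)=r$, then $A_y$ occurs for some $\ell$. So it is enough to prove
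\begin{equation}\label{eq:Ay}
\sum_y\Pr[A_y]\le16/r,
\end{equation}
and then to multiply by $r$ and sum over the $O(\log^2n)$ pairs $(\ell,r)$.

If $\Pr[A_y]>0$, then $b_y\in I$. A node within distance $b_y$ of $y$ is either reached in that time by a path avoiding $x$, or is within distance $b_y$ of $x$. Hence, in the network with $x$ deleted, the spread of $y$ at time $b_y$ is at least
\[
\sigma^\circ_{b_y}(y)-\sigma^\circ_{b_y}(x)\ge r\ell/4-\ell\ge r\ell/8.
\]
That network is independent of the edges at $x$. Condition on those edges and, if some $A_y$ occurs, choose one such $y$. All the nodes just counted are then reached from $x$ at a time in $I$. Therefore
\[
\ell\ge\E\,|\{u:\dist(x,u)\in I\}|\ge\Pr\Bigl[\bigcup_yA_y\Bigr]\cdot r\ell/8 .
\]
The union thus has probability at most $8/r\le1/2$. The events $A_y$ are independent, so $\sum_y\Pr[A_y]\le-\ln(1-8/r)\le16/r$.
\end{proof}

The gains are defined from single nodes of $G^\circ$. We now show that they bound the effect of an edge on \emph{every} seed set, in every network that resembles $G^\circ$. Call a network $M$ on the same graph \emph{good} if
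\[
\tfrac12\sigma^\circ_t(v)\le\sigma^M_t(v)\le2\sigma^\circ_t(v)\qquad\text{for all }v\in V\text{ and }t\ge0.
\]

\begin{lemma}\label{lem:effect}
Let $M$ be good, and fix an edge $e$, a seed set $S$ and an initial interval $I$. Let $\Phi$ be the expected number of nodes $u$ with $\dist(S,u)\in I$ in $M$. Let $\Phi(a)$ be the same expectation when the delay of $e$ is set to $a$. Then
\[
0\le\Phi(a)-\Phi(\infty)\le16(1+\ln n)\,\Phi\sum_{(x,y)}r_{xy}(a),
\]
where the sum is over the orientations of $e$.
\end{lemma}

\begin{proof}
The lower bound is clear. For the upper bound we may take $a<\infty$ and $I=[0,\tau]$, since half-open intervals follow by a limit. Write $\sigma=\sigma^M$, with $\sigma_t=0$ for $t<0$. Let $\dist'$ denote distance without $e$.

Consider a node $u$ that meets the deadline when $e$ has delay $a$ but not when $e$ is absent. A shortest path to $u$ crosses $e$ in some orientation $(x,y)$. Put $T'=\dist'(S,x)$ and $U=\{z:\dist'(S,z)\le T'\}$. The part of the path from $y$ to $u$ has length at most $\tau-a-T'$. It avoids $U$, since otherwise $\dist'(S,u)\le\tau$. Dijkstra's algorithm determines $T'$ and $U$ by examining only edges that leave nodes of $U$. Conditionally on $(T',U)$, the edges with both endpoints outside $U$ therefore have their original laws. So the expected number of such nodes $u$ for this orientation is at most $\E\,\sigma_{\tau-a-T'}(y)$.

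By goodness and the definition of profiles, for all $b\ge0$,
\[
\sigma_b(y)\le2s_y(b)\le2r_{xy}(a)\,s_x(a+b)\le16\,r_{xy}(a)\,\sigma_{a+b}(x).
\]
Let $T=\dist(S,x)$ in $M$, so that $T\le T'$, and put $Y=\sigma_{\tau-T}(x)$. The expected number of nodes is then at most $16\,r_{xy}(a)\,\E Y$.

For each fixed $t\le\tau$ and each node $u$, Harris's inequality gives
\[
\Pr[T\le t]\,\Pr[\dist(x,u)\le\tau-t]\le\Pr[\dist(S,u)\le\tau].
\]
Summing over $u$, we obtain $\Pr[T\le t]\,\sigma_{\tau-t}(x)\le\Phi$. Take the supremum over those $t$ with $\sigma_{\tau-t}(x)\ge z$. This yields $\Pr[Y\ge z]\le\Phi/z$ for every $z>0$. Since $Y\le n$ and $\Phi\ge1$, we conclude that $\E Y\le1+\Phi\ln n\le(1+\ln n)\Phi$.
\end{proof}

\section{The Sampling Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} samples each edge in proportion to its two kinds of importance. Its parameters are
\[
\alpha=\frac\eps{20},\qquad\gamma=\frac\alpha{\ln n},\qquad Q=\frac{7\ln N}\alpha,\qquad\delta=\frac\gamma{300Q}=\Theta\Bigl(\frac{\eps^2}{\log n\log N}\Bigr).
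\]

\begin{algorithm}[ht]
\caption{Sparsify ($G$, $\eps$, $N$)}\label{alg:main}
Compute the cutoffs $c_e$ and the numbers $\kappa_e$ (Lemma~\ref{lem:cut})\;
Compute the profiles $s_v$ and the gains $\rho_e$\;
\ForEach{$e\in E$, independently}{
$\pi_e\gets\min\{1,\ 256(1+\ln n)(\kappa_e+\rho_e)/\delta\}$\;
With probability $\pi_e$, add $e$ to $H$ with distribution function $\min\{1,F_e/\pi_e\}$\;
}
Output $H$\;
\end{algorithm}

By Lemmas~\ref{lem:cut} and~\ref{lem:gain}, $\sum_e\pi_e=O(W\eps^{-2}\log^4n\log N)$. A Chernoff bound gives the size claimed in Theorem~\ref{thm:main}. It remains to prove accuracy.

\subsection{Sampling One Edge at a Time}

Let $H^\circ$ be the truncation of $H$ at the same cutoffs, and let $\xi_e$ indicate that $e$ is kept. A kept edge has distribution function $F_e(\min(t,c_e))/\pi_e$ in $H^\circ$, because $\kappa_e\le\pi_e$. So if we draw $H^\circ$ and then draw its delays, the delays have \emph{exactly} the law of $G^\circ$. We denote them by $X_e^\circ$ and work in this joint probability space.

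Edges with $\pi_e\in\{0,1\}$ have the same law in $H^\circ$ and $G^\circ$. Number the others $1,\dots,m$. Let $H_i$ be the network whose delays have the conditional law given $\xi_1,\dots,\xi_i$. Then $H_0=G^\circ$ and $H_m=H^\circ$. Let $i^*$ be the first index for which $H_i$ is not good, or $m$ if there is none.

A \emph{test} is either a count $|\{u:\dist(S,u)\in I\}|$ or $1$ plus a statistic, evaluated on the truncated delays. Tests take values in $[1,n]$.

\begin{lemma}\label{lem:conc}
Let $f$ be a test and let $\Phi_i=\E[f\mid\xi_1,\dots,\xi_i]$. With probability at least $1-2N^{-7}$,
\[
e^{-3\alpha}\Phi_0\le\Phi_i\le e^{3\alpha}\Phi_0\qquad\text{for all }i\le i^*.
\]
\end{lemma}

The idea is to follow a norm of $f$ whose exponent is close to $1$. Such a norm is almost equal to the mean. It moves slightly toward the mean whenever the delay of an edge is averaged out, and this drift compensates for the fluctuation caused by sampling that edge. The following inequality makes the compensation precise. Its proof is in Appendix~\ref{sec:app}.

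\begin{lemma}\label{lem:one}
Let $0<\gamma\le1/2$, $Q\ge1$ and $\delta=\gamma/(300Q)$, and let $\xi$ be a Bernoulli variable with mean $\pi>0$. Let $g>-1$ be a bounded random variable with mean $\mu$ that vanishes outside an event of probability $\kappa$. If $\kappa\le\delta\pi$ and $|\mu|\le\delta\pi$, then for both $(\theta,q)=(1+\gamma,Q)$ and $(\theta,q)=(1-\gamma,-Q)$,
\[
\E(1+\xi\mu/\pi)^q\le\bigl(\E(1+g)^\theta\bigr)^{q/\theta}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix one of the two pairs $(\theta,q)$, and define
\[
h_i=\E[f\mid\xi_1,\dots,\xi_i,X^\circ_{i+1},\dots,X^\circ_m],\qquad L_i=\bigl(\E[h_i^\theta\mid\xi_1,\dots,\xi_i]\bigr)^{1/\theta}.
\]
Since $1\le h_i\le n$ and $n^\gamma=e^\alpha$, we have
\begin{equation}\label{eq:norms}
\Phi_i\le L_i\le e^\alpha\Phi_i\quad\text{if }\theta>1,\qquad e^{-2\alpha}\Phi_i\le L_i\le\Phi_i\quad\text{if }\theta<1.
\end{equation}
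We claim that $L_i^q$, stopped at $i^*$, is a supermartingale.

Fix $\xi_1,\dots,\xi_{i-1}$ such that $H_{i-1}$ is good, and write $\kappa,\rho,\pi$ for the parameters of edge $i$. Let $A(a)$ be the $\theta$-norm of $h_{i-1}$ over $X^\circ_{i+1},\dots,X^\circ_m$ when $X_i^\circ=a$. Write $A(X_i^\circ)=A(\infty)(1+g)$ and $\mu=\E g$. Then $g$ vanishes unless $X_i^\circ<\infty$, an event of probability $\kappa\le\delta\pi$, and
\begin{equation}\label{eq:before}
L_{i-1}=A(\infty)\bigl(\E(1+g)^\theta\bigr)^{1/\theta}.
\end{equation}
The function $h_i$ is the average of $h_{i-1}$ over $X_i^\circ$ given $\xi_i$. On positive functions, the $\theta$-norm is convex for $\theta>1$ and concave for $\theta<1$. So $L_i$ is at most $\E[A(X_i^\circ)\mid\xi_i]$ in the first case, and at least this quantity in the second. Also $g=0$ when $\xi_i=0$, so $\E[g\mid\xi_i]=\xi_i\mu/\pi$. In both cases,
\begin{equation}\label{eq:after}
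L_i^q\le A(\infty)^q(1+\xi_i\mu/\pi)^q.
\end{equation}
By~\eqref{eq:before}, \eqref{eq:after} and Lemma~\ref{lem:one}, the claim follows once we show that $|\mu|\le\delta\pi$.

If $f$ is $1$ plus a statistic, then $1\le A\le2$. Hence $|g|\le1$ and $|\mu|\le\kappa\le\delta\pi$.

If $f$ is a count, use the notation of Lemma~\ref{lem:effect} with $M=H_{i-1}$ and $e$ the $i$th edge. Here $h_{i-1}$ is nonincreasing in $X_i^\circ$, and $1\le1+g\le n$. On $[1,n]$ the derivative of $z^\theta$ lies between $1/2$ and $2$, and $z^\theta\ge z/2$. Therefore, when $X_i^\circ=a$,
\[
\frac g2\le(1+g)^\theta-1=\frac{A(a)^\theta-A(\infty)^\theta}{A(\infty)^\theta}\le\frac{2\,(\Phi(a)-\Phi(\infty))}{\Phi(\infty)/2}.
\]
Averaging over $a$ gives $0\le\mu\le8(\Phi-\Phi(\infty))/\Phi(\infty)$. Averaging Lemma~\ref{lem:effect} over $a$ gives
\[
\Phi-\Phi(\infty)\le16(1+\ln n)\rho\,\Phi\le\delta\pi\Phi/16,
\]
where we used the definition of $\pi$ and $\pi<1$. In particular $\Phi(\infty)\ge\Phi/2$, so $\mu\le\delta\pi$. This proves the claim.

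By the maximal inequality for nonnegative supermartingales, except with probability $e^{-\alpha Q}=N^{-7}$ we have $L_i^q\le e^{\alpha Q}L_0^q$ for all $i\le i^*$. For $q=Q$, this and~\eqref{eq:norms} give $\Phi_i\le e^{2\alpha}\Phi_0$. For $q=-Q$, they give $\Phi_i\ge e^{-3\alpha}\Phi_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Add all singletons to the collection of seed sets. For each seed set, take as tests the variables~\eqref{eq:tests} at their checkpoints from Lemma~\ref{lem:net}, for all $v$. Also take $1+\phi$ for each statistic $\phi$ in the collection. There are $O(Nn^2\log n)\le N^5$ tests. With probability at least $1-1/n$, the conclusion of Lemma~\ref{lem:conc} holds for all of them.

On this event, fix $i\le i^*$. By monotonicity in the deadline, each variable in~\eqref{eq:tests} with $I=[0,\tau]$ has expectations in $H_i$ and $G^\circ$ that agree within a factor $e^{4\alpha}\le1+\eps/4$. Applied to the singletons, this says that $H_{i^*}$ is good. Hence $i^*=m$. It follows that $H^\circ$ approximates $G^\circ$ with relative error $\eps/4$ in (a), and with additive error $\eps/2$ in (b) and (c).

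It remains to undo the truncation. Let $\mathcal C$ be the event that the \emph{truncated} distances satisfy $\dist(x,y)\le c_e$ for every orientation $(x,y)$ of every edge $e$ of $G$. On $\mathcal C$, restoring delays that exceed their cutoffs changes no distance. Safety gives $\Pr^{G^\circ}[\mathcal C]\ge1-n^{-5}$. The average of $\Pr^{H^\circ}[\mathcal C]$ over the sample equals $\Pr^{G^\circ}[\mathcal C]$. By Markov's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:C}
\Pr{}^{H^\circ}[\mathcal C]\ge1-n^{-4}.
\end{equation}
So truncating $G$ or $H$ changes a spread by at most $n^{-3}$, and a probability or the mean of a statistic by at most $n^{-4}$. Spreads are at least $1$ and $\eps\ge1/n$, so (a), (b) and (c) follow.

For the last assertion, omit the profiles and take $\pi_e=\min\{1,\kappa_e/\delta\}$. Parts (b) and (c) use only tests of the form $1$ plus a statistic. For these, the proof of Lemma~\ref{lem:conc} needs neither gains nor goodness, so it applies with $i^*$ replaced by $m$.

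Only the cutoffs of an undirected network remain to be computed quickly. Thorup and Zwick~\cite{TZ} preprocess a weighted undirected graph in expected time $\tO(n+|E|)$, after which any distance can be overestimated within a factor $K=2\lceil\log_2n\rceil$ in time $O(\log n)$. In each thinned sample, estimate the distance between the endpoints of $e$ in this way, and let $c_e$ be the median estimate. In place of~\eqref{eq:median}, the thinned distance is at most $c_e$ with probability at least $1/3$, and $\Pr[D_e\ge c_e/K]\ge1/3$. The proof of safety is unchanged. The counting argument, with $c_e/K$ in place of $c_e$, loses a further factor $O(K)$. Thus $\sum_e\kappa_e=O(W\log^3n)$, and $\sum_e\pi_e$ satisfies the same bound as before.
\end{proof}

\subsection{Staying within the IC-M Model}

A simulator may require the sparse network to belong to the same parametric family as $G$. In continuous time this costs only a small change of deadline. For the SI epidemic, the following corollary simply replaces the rate $w_e$ of a kept edge by $w_e/\pi_e$.

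\begin{corollary}
Let $G$ be a continuous-time IC-M network. Form an IC-M network $H^*$ from the edges kept by Algorithm~\ref{alg:main}, using parameters $(p_e/\pi_e,\,w_e)$ if $p_e\le\pi_e$, and $(1,\,w_ep_e/\pi_e)$ otherwise. With probability $1-O(1/n)$, for every seed set $S$ in the collection and all $\tau$,
\[
(1-\eps)\,\sigma^G_{(1-\eps)\tau}(S)\le\sigma^{H^*}_\tau(S)\le(1+\eps)\,\sigma^G_\tau(S).
\]
\end{corollary}

\begin{proof}
If $p_e\le\pi_e$, the edge has the same law in $H$ and $H^*$. Otherwise put $\eta=\pi_e/p_e<1$. Couple the two delays through a uniform variable $U$ on $(0,1)$:
\[
X=-\ln(1-\eta U)/w_e,\qquad X^*=-\eta\ln(1-U)/w_e.
\]
Convexity gives $X\le X^*$. The inequalities $u\le-\ln(1-u)\le u/(1-u)$ give $X^*\le X/(1-U)$. If $X\le c_e$, then $U\le\kappa_e/\pi_e\le\delta$. So on the event $\mathcal C$, every distance in $H^*$ lies between the distance in $H$ and $1/(1-\delta)$ times that distance. The claim follows from~\eqref{eq:C} and the error bounds in the preceding proof.
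\end{proof}

\section{Limits of Sparsification}

All networks $G$ in this section are undirected and have exponential delays, so their defect is zero.

\subsection{Spectral Sparsifiers Do Not Preserve Arrival Times}\label{sec:spectral}

Join $x$ and $y$ by an edge $e$ and by $L^2$ internally disjoint paths of $L$ edges each. Give every edge rate $1$, so that $n=\Theta(L^3)$. Without $e$, the effective resistance between $x$ and $y$ is $1/L$. Deleting $e$ therefore changes the Laplacian quadratic form by a factor of at most $1+1/L$. Sampling by effective resistance with polylogarithmic oversampling deletes $e$ with probability $1-o(1)$. It keeps all other edges, whose effective resistances are at least $1-1/L$.

With $e$ present, the expected time from $x$ to $y$ is at most $1$. Without $e$, the probability of arriving by time $L/4$ is at most $L^2(L/4)^L/L!\le L^2(\mathrm e/4)^L=o(1)$. The arrival time thus changes by a factor $\Omega(n^{1/3})$.

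\subsection{The Dependence on the Number of Seeds}

The size $\tO(nk)$ is optimal for arrival times up to logarithmic factors. This holds even if $H$ may use new edges and arbitrary delays.

\begin{theorem}\label{thm:nk}
For $4\le k\le n$ there is a network $G$ on $n$ nodes with the following property. Every network $H$ on the same nodes that satisfies (b) with $\eps=1/25$ for all sets of at most $k$ seeds has $\Omega(nk)$ edges.
\end{theorem}

\begin{proof}
Put $j=\lfloor k/2\rfloor$. Let $G$ consist of as many disjoint cliques of size $j+1$ as fit, with all rates $1$. They cover at least $n/2$ nodes. Suppose that a node $v$ of a clique $C$ has at most $j/2$ in-neighbors in $H$. Let $S_1$ be a nonempty set of at most $j/2$ nodes that contains these in-neighbors and not $v$. Let $S_2=S_1\cup(C\setminus\{v\})$. In $H$, the arrival time at $v$ from either set is the smallest delay of an edge into $v$.

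In $G$, take $\tau=1/(3j)$. Then $\ap_\tau(S_2,v)=1-e^{-1/3}\ge10/36$. From $S_1$, each inactive node of $C$ is activated at rate at most $j$. So at time $t\le\tau$, the expected number of active nodes of $C\setminus\{v\}$ is at most $j/2+j^2t/2$. Integrating, we get $\ap_\tau(S_1,v)\le j\tau/2+(j\tau)^2/4=7/36$. The two probabilities differ by more than $2/25$, a contradiction. Hence every clique node has more than $j/2$ in-neighbors in $H$.
\end{proof}

One might hope that the spread, being a sum over many nodes, can be preserved for all seed sets by $\tO(n)$ edges, as all cuts can. This is false.

\begin{theorem}\label{thm:all}
For infinitely many $n$ there is a network $G$ on $n$ nodes with the following property. Let $H$ be a subgraph of $G$ with arbitrary independent delays, such that $\sigma^H_1(S)$ is within a factor $2$ of $\sigma^G_1(S)$ for all $S$. Then $H$ has $\Omega(n^{1+1/4096})$ edges.
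\end{theorem}

\begin{proof}
Let $s$ be a large multiple of $4$ and put $\Delta=2^s$. There is a family $\mathcal J$ of $\Delta$ subsets of $\{1,\dots,256s\}$, each of size $s$, whose pairwise intersections have size below $s/4$. To find it, choose sets greedily among the $2^{8s}$ that take one element from each of $s$ blocks of size $256$. Each choice rules out at most $2^s\cdot256^{3s/4}=2^{7s}$ candidates.

The \emph{users} are the points of $U=\{1,\dots,2^{16}\}^{256s}$, so $|U|=\Delta^{4096}$. For each $J\in\mathcal J$, partition the users into classes that agree outside $J$. Each class has $\Delta^{16}$ users. Join them to a new node, called a \emph{$J$-hub}, by edges of rate $w=\Delta^{-9}$. Attach $c=\Delta^{15}$ private leaves to each hub by edges of rate $1$. There are $|U|$ leaves in total, so $n\le3|U|$.

A user--hub edge has delay at most $1$ with probability at most $w$. Each step from a hub through a user to another hub therefore multiplies the expected number of usable paths by at most $\Delta^{16}w\cdot\Delta w=1/\Delta$. Counting simple paths, we find that a hub has spread at most $2(1+\Delta^7+c)\le4c$ at deadline $1$.

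Fix $J\in\mathcal J$, and let $S$ be the set of users with prescribed coordinates on $J$. These users have distinct $J$-hubs, so
\[
\sigma^G_1(S)\ge|S|\,(1-e^{-w/2})\,c\,(1-e^{-1/2})\ge cw|S|/12.
\]
For $J'\ne J$, a $J'$-hub adjacent to $S$ has $2^{16|J'\setminus J|}\ge\Delta^{12}$ neighbors in $S$. So the set $A$ of all such hubs has size at most $\Delta^{-11}|S|$.

Let $S'$ consist of the users of $S$ whose edge to their $J$-hub is kept in $H$. The other users of $S$ have all their $H$-neighbors in $A$. Hence $\sigma^H_1(S\cup A)\le\sigma^H_1(S'\cup A)+|S|$. In $G$, a user of $S'$ adds further nodes to those reached from $A$ only through its $J$-hub. Hence
\[
\sigma^G_1(S'\cup A)\le4c|A|+(1+4cw)|S'|\le4cw\Delta^{-2}|S|+5cw|S'|.
\]
Combining these bounds with the assumption on $H$ gives
\[
cw|S|/12\le\sigma^G_1(S\cup A)\le16cw\Delta^{-2}|S|+20cw|S'|+2|S|.
\]
Since $cw=\Delta^6$, it follows that $|S'|\ge|S|/300$ for large $s$. For each $J$, the sets $S$ partition the users. So $H$ keeps at least $|U|/300$ edges at $J$-hubs for each of the $\Delta$ sets $J$.
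\end{proof}

\section{Conclusion and Discussions}

In an undirected network of stationary meetings, nearly linearly many edges reproduce the timing of the diffusion from any seed set chosen in advance. Preserving all sets of $k$ seeds costs a factor $\tO(k)$, which is necessary for arrival times. The right sampling probabilities come from detour times and from the growth of influence, and effective resistances cannot replace them.

Several questions remain. For the spread alone, the best dependence on $k$ lies somewhere between Theorems~\ref{thm:main} and~\ref{thm:all}. Our construction for relative error takes polynomial time, and computing the profiles in nearly linear time would make it as fast as the construction for arrival times. In discrete time, the reweighted delays need not be geometric. Finally, the proof uses independence across edges, so it does not cover epidemics with random infectious periods or threshold models.

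\appendix
\section{Analysis of a Single Edge}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $Y=(1+\xi\mu/\pi)/(1+\mu)$ and $Z=(1+g)/(1+\mu)$. Both are positive and have mean $1$. We must show that $\E Y^q\le(\E Z^\theta)^{q/\theta}$.

Since $|\mu|\le\delta\pi$, we have $|Y-1|\le2\delta$ and $\operatorname{Var}Y\le2\mu^2/\pi$. Since $\delta Q\le1/600$, the second derivative of $y^q$ on $[1-2\delta,1+2\delta]$ is at most $4Q^2$. Taylor's theorem gives
\begin{equation}\label{eq:Y}
\E Y^q\le1+2Q^2\operatorname{Var}Y\le\exp(4Q^2\mu^2/\pi).
\end{equation}

Next, let $h=\E(\sqrt Z-1)^2=2-2\,\E\sqrt Z$. Let $\mathcal A$ be the event of probability $\kappa$ outside which $g$ vanishes, and put $u=\E[Z\mathbf 1_{\mathcal A}]=(\kappa+\mu)/(1+\mu)$. Then
\[
|u-\kappa|=\frac{|\mu|(1-\kappa)}{1+\mu}\ge\frac{|\mu|}2,\qquad u\le4\delta\pi,\qquad\kappa\le\delta\pi.
\]
By the Cauchy--Schwarz inequality, $\E[\sqrt Z\,\mathbf 1_{\mathcal A}]\le\sqrt{u\kappa}$. Hence
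\[
h\ge\E\bigl[(\sqrt Z-1)^2\mathbf 1_{\mathcal A}\bigr]\ge(\sqrt u-\sqrt\kappa)^2\ge\frac{(\mu/2)^2}{9\delta\pi}=\frac{\mu^2}{36\delta\pi}.
\]
The function $\psi(t)=\ln\E Z^t$ is convex, with $\psi(1)=0$ and $\psi(1/2)=\ln(1-h/2)\le-h/2$. Convexity gives $\psi(1-\gamma)\le-\gamma h$ and $\psi(1+\gamma)\ge\gamma h$. So for both choices of $(\theta,q)$,
\[
(\E Z^\theta)^{q/\theta}\ge\exp\Bigl(\frac{Q\gamma h}2\Bigr)\ge\exp\Bigl(\frac{Q\gamma\mu^2}{72\delta\pi}\Bigr)\ge\exp(4Q^2\mu^2/\pi),
\]
because $\gamma/\delta=300Q$. Comparing this with~\eqref{eq:Y} proves the lemma.
\end{proof}

\end{document}
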